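# Polynomial-Size Convex Approximations of the (k, s) Support Total Variation Norm on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** The $(k,s)$ support total variation norm is the tightest convex penalty for vectors on a graph that have bounded $\ell_2$ norm, at most $k$ nonzero entries and at most $s$ jumps. It is NP-hard to compute when the graph is part of the input. In applications, however, the graph is fixed and only the signal varies. We ask how much of the hardness then remains. We prove that for every graph and all $k$ and $s$, the norm is within an absolute constant factor of the $\ell_2$ norm plus a linear program of polynomial size. Neither budget is relaxed. If the budgets may change by a constant factor, a program of nearly linear size suffices. We also show that the dual norm remains NP-hard to approximate within any factor below $\sqrt2$ on one fixed sequence of graphs. Thus the best factor attainable after preprocessing the graph is a constant, and it exceeds one unless NP ⊆ P/poly.

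**Keywords** Structured sparsity · k-support · Total variation · Extended formulations · Preprocessing

## 1 Introduction

A principled way to design a regularizer is to take the convex hull of the signals one expects. For sparse vectors of bounded $\ell_2$ norm this gives the $k$-support norm, which is within a factor $\sqrt2$ of an elastic net (Argyriou et al, 2012). Belilovsky et al (2015) added a bound on the number of jumps along the edges of a graph and obtained the $(k,s)$ support total variation norm. They proved it NP-hard and replaced it by a combination of the $k$-support norm and total variation. Their approximation bound assumes that any $k$ vertices meet at most $s$ edges. Under that assumption the jump constraint is inactive, and the norm equals the $k$-support norm.

Their hardness proof writes the instance into the graph. Their applications use a pixel grid or a brain volume, which is known before any data are seen. This raises a question that NP-hardness does not settle: *does every graph have a small convex program that approximates its $(k,s)$ norm?* Such questions about preprocessing have been studied for codes (Bruck and Naor, 1990) and constraint satisfaction (Feige and Jozeph, 2012), where the hardness persists. To our knowledge the question has not been considered for this norm.

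The closest results for general graphs loosen the constraints. Fan and Guan (2018) approximate a denoising objective in which jumps are penalized, with no hard budget. Bansal et al (2014) find small sets of small boundary with bicriteria guarantees. Tree approximations of cuts (Räcke, 2008) lose a logarithmic factor in the boundary. These results do not bound the norm at a given $(k,s)$, since increasing $s$ by one can change its value from infinite to finite.

We answer the question affirmatively (Theorem 2). On every graph, the norm is within an absolute constant of the $\ell_2$ norm plus an infimal convolution of polynomially many fused lasso penalties (Tibshirani et al, 2005), each restricted to a subspace. We also show that some constant loss is unavoidable (Theorem 1).

The proof first reduces the norm to indicator vectors by a stopped version of Maurey's sampling argument (Pisier, 1981). The indicators carry square-root weights like those of Obozinski and Bach (2012). We then build a hierarchy that alternates optimal partitions, analysed by uncrossing as in Lokshtanov and Marx (2013), with well-linked decompositions in the manner of Räcke (2002). The $\ell_2$ constraint makes the cost of successive levels decay geometrically, so no logarithm is lost. The hierarchy handles sets that use a small fraction of the budgets. The main step shows that the remaining sets fall into polynomially many classes, within which differences are again handled by the hierarchy. This step uses the extension of Karger's cut counting bound due to Fung and Harvey (2010) and Hariharan and Panigrahi (2010).

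## 2 The (k, s) Support Total Variation Norm on a Fixed Graph

In this section we reduce the norm to indicator vectors and state the hardness that survives preprocessing. We then construct the approximation and describe how to optimize with it.

### 2.1 Reduction to Indicator Vectors

Let $G$ be a graph with vertex set $V$, with $d\ge2$ vertices and $m$ edges. Let $D\in\mathbb R^{m\times d}$ be its difference operator. For $k\in\{1,\dots,d\}$ and $s\in\{1,\dots,m\}$, the norm of Belilovsky et al (2015) and its dual are

$$\|w\|_{k,s}=\inf\Big\{\sum_l\|v_l\|_2:\ \sum_l v_l=w,\ \|v_l\|_0\le k,\ \|Dv_l\|_0\le s\Big\},$$

$$\|x\|^*_{k,s}=\max\{\langle x,v\rangle:\ \|v\|_2\le1,\ \|v\|_0\le k,\ \|Dv\|_0\le s\}.$$

We use the same formulas for non-integer budgets. An empty infimum is $+\infty$, and our inequalities include that case. The value is always finite if $s$ is at least the maximum degree.

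**Notation** We write $1_E$ for the indicator of $E\subseteq V$ and $\partial E$ for the set of edges leaving $E$. A nonempty set $E$ is *admissible* if $|E|\le k$ and $|\partial E|\le s$. We put

$$c(E)=\frac{|E|}k+\frac{|\partial E|}s,\qquad \gamma(E)=\sqrt{|E|\,c(E)},$$

$$A(w)=\min\Big\{\sum_E|\alpha_E|\gamma(E):\ w=\sum_{E\text{ admissible}}\alpha_E1_E\Big\}.$$

**Proposition 1** *For every $w\in\mathbb R^d$,*

$$\max\{\|w\|_2,\ A(w)/\sqrt3\}\ \le\ \|w\|_{k,s}\ \le\ \|w\|_2+2\sqrt2\,A(w).$$

*Proof.* Let $\|v\|_0\le k$ and $\|Dv\|_0\le s$. For each nonzero value $t$ of $v$, the set $E_t=\{v=t\}$ is admissible. Each jump lies in at most two of the boundaries $\partial E_t$, so Cauchy–Schwarz gives

$$\sum_t|t|\gamma(E_t)\le\Big(\frac{\|v\|_0}k+\frac{2\|Dv\|_0}s\Big)^{1/2}\|v\|_2\le\sqrt3\,\|v\|_2. \tag{1}$$

The lower bound follows by the triangle inequality.

For the upper bound, take an optimal representation for $A(w)$. Write $w=w_1+w_2$, where $w_1$ collects the terms with $c(E)>1/2$, and split the cost accordingly as $A_1+A_2$. Then

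$$\|w_1\|_2\le\|w_1\|_{k,s}\le\sqrt2A_1.$$

We may assume $A_2>0$. For the nonzero terms of $w_2$ set $p_E=|\alpha_E|\sqrt{|E|/c(E)}/A_2$, and let $P=\sum p_E$. Draw $E_1,E_2,\dots$ independently with probabilities $p_E/P$, and let $\xi_n=\alpha_{E_n}1_{E_n}/p_{E_n}$. Then

$$\mathbb E\,\xi_n=w_2/P,\qquad \mathbb E\|\xi_n\|_2^2=A_2^2/P,\qquad \mathbb E\,c(E_n)=1/P.$$

Let $\nu$ be the first time at which $\sum_{n\le\nu}c(E_n)>1/2$. This stopping time is bounded, since $c(E)\ge1/k$. The sum at time $\nu$ is at most 1. Hence $Z=\sum_{n\le\nu}\xi_n$ always has at most $k$ nonzero entries and at most $s$ jumps.

With $\theta=\mathbb E\nu/P$, Wald's identities give

$$\theta>1/2,\qquad \mathbb EZ=\theta w_2,\qquad \mathbb E\|Z-\nu w_2/P\|_2^2\le\theta A_2^2.$$

Therefore $\theta\|w_2\|_{k,s}\le\mathbb E\|Z\|_2\le\theta\|w_2\|_2+\sqrt\theta A_2$. Dividing by $\theta$ and using $\|w_2\|_2\le\|w\|_2+\sqrt2A_1$ completes the proof. □

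### 2.2 Hardness of the Dual Norm

By *preprocessing* we mean that an algorithm receives a string of polynomial length that may depend arbitrarily on $(G,k,s)$, but not on the vector. An approximation within a factor $\rho$ is a number between the true value and $\rho$ times that value. Some hardness survives preprocessing.

**Theorem 1** *For every $\rho\in[1,\sqrt2)$ there is a polynomial-time constructible sequence $(G_\ell,k_\ell,s_\ell)$, with $s_\ell$ at least the maximum degree of $G_\ell$, on which it is NP-hard to approximate $\|x\|^*_{k_\ell,s_\ell}$ within a factor $\rho$. The reduction uses the same graph and budgets for all instances of length $\ell$.*

The proof is in Appendix A.

**Corollary 1** *Unless NP ⊆ P/poly, no polynomial-time algorithm with preprocessing approximates the dual norm within a constant factor below $\sqrt2$.*

### 2.3 Construction of the Approximation

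Let $J=\lfloor\log_4(2k)\rfloor$. For $j\ge0$ define the fused lasso penalty

$$N_j(u)=\frac{2^j}{\sqrt k}\|u\|_1+\frac{\sqrt k}{2^js}\|Du\|_1 .$$

**Theorem 2** *There is an absolute constant $K$ with the following property. For every $G$, $k$ and $s$ there are $n\le d^K$ subspaces $\mathcal S_1,\dots,\mathcal S_n$, each spanned by indicators of disjoint sets, and integers $j_1,\dots,j_n\in\{0,\dots,J\}$, such that*

$$\Phi(w)=\|w\|_2+\min\Big\{\sum_{l=1}^nN_{j_l}(u_l):\ u_l\in\mathcal S_l,\ \sum_{l=1}^nu_l=w\Big\} \tag{2}$$

*satisfies*

$$\tfrac16\|w\|_{k,s}\le\Phi(w)\le K\|w\|_{k,s}\qquad\text{for all }w\in\mathbb R^d. \tag{3}$$

*Moreover, a sublist of these subspaces defines a penalty $\Phi_0$ of the same form, with $O((d+m)\log^2(2k))$ variables and absolute value terms, such that*

$$\tfrac16\|w\|_{k,s}\le\Phi_0(w)\le14\,\|w\|_{k/192,\,s/192}. \tag{4}$$

We construct $\Phi_0$ here. The remaining subspaces are lines, which we choose in Section 3.

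Give every edge of $G$ the weight $12/s$. For disjoint $S,T\subseteq V$, let $e(S,T)$ be the weight of the edges between them. At *level* $j$, add a ground vertex and join it to each vertex of $V$ by an edge of weight $12\cdot4^j/k$. Put

$$f_j(u)=\frac{12}s\|Du\|_1+\frac{12\cdot4^j}k\|u\|_1,\qquad \omega_j=\frac{\sqrt k}{12\cdot2^j}.$$

Then $N_j=\omega_jf_j$ and $f_j\le f_{j+1}\le4f_j$. The number $f_j(S):=f_j(1_S)$ is the weight of the cut around $S$, ground edges included.

Since $f_j(E)/12$ is at least both $c(E)$ and $4^j|E|/k$, it is at least their geometric mean. This gives

$$\gamma(E)\le N_j(1_E)\qquad\text{for all } j\ge0. \tag{5}$$

The *level of an admissible set* $E$ is the integer $i$ with $4^i\le kc(E)/|E|<4^{i+1}$. It lies in $\{0,\dots,J\}$ and satisfies

$$f_i(E)\le\min\{24c(E),\,36\},\qquad N_i(1_E)\le4\gamma(E). \tag{6}$$

In the next two lemmas the level is fixed and we write $f=f_j$. A set $S$ is *small* if $f(S)\le1$. For $S\subseteq X$, let $o_X(S)$ be the weight of the edges from $S$ to vertices outside $X$, including the ground. Thus $o_X$ is additive and

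$$f(S)=o_X(S)+e(S,X\setminus S).$$

**Lemma 1** *Every $X\subseteq V$ can be partitioned into small sets, called cells, and single vertices, called rigid, with the following property. Put $a_X(v)=o_C(\{v\})$ for $v$ in a cell $C$, and $a_X(v)=\infty$ for rigid $v$. Then*

$$a_X(F):=\sum_{v\in F}a_X(v)\le2f(F)\qquad\text{for every small }F\subseteq X. \tag{7}$$

*Proof.* Among partitions of $X$ whose parts are small sets or singletons, choose one minimizing $\sum_Cf(C)$. Its small parts are the cells, and the other vertices are rigid.

Fix a small $F\subseteq X$. For each part $C$ put $b_C=o_C(C\cap F)$ and $\eta_C=e(C\cap F,C\setminus F)$. Then $f(C\setminus F)=f(C)-b_C+\eta_C$. Call $C$ *good* if $b_C\ge\eta_C$.

Remove from $F$, one at a time, its intersections with the parts that are not good. Each removal increases the cut weight by at most $b_C-\eta_C$, which is negative. The remaining set $F'$ therefore has $f(F')\le f(F)$.

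Now replace each good $C$ by $C\setminus F$, add $F'$ as a part, and discard empty sets. All parts are still small sets or singletons. By minimality,

$$\sum_{C\text{ good}}(b_C-\eta_C)\le f(F')\le f(F)\le1.$$

A rigid vertex in $F$ would contribute a term larger than 1 to this sum of nonnegative terms. So $F$ has no rigid vertex, and

$$a_X(F)=\sum_Cb_C\le f(F)+\sum_C\eta_C\le2f(F).\qquad\square$$

Call $X$ *linked* if every partition $X=S\sqcup T$ satisfies $\min\{o_X(S),o_X(T)\}\le3e(S,T)$.

**Lemma 2** *Every nonempty $C\subseteq V$ has an ordered partition into linked sets $X_1,\dots,X_p$ such that, for every $l$,*

$$f(X_l)\le f(C),\qquad e(X_1\cup\dots\cup X_l,\ X_{l+1}\cup\dots\cup X_p)\le f(C)/2.$$

*Proof.* We use induction on $|C|$. If $C$ is linked, take $p=1$. Otherwise $C=S\sqcup T$, where both $o_C(S)$ and $o_C(T)$ exceed $3\eta$ and $\eta=e(S,T)$. Both sides are nonempty, and

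$$f(S)=f(C)-o_C(T)+\eta\le f(C)-2\eta.$$

The same holds for $T$. Concatenate the ordered partitions of $S$ and $T$. The weight between an initial segment and the rest is at most $\eta+(f(C)-2\eta)/2=f(C)/2$. □

For each $i\in\{0,\dots,J\}$ we build a tree $\mathcal T_i$ of sets, called *regions*. Its root is $V$, at level $i$. A region $X$ at level $j$ is treated in two steps.

1. Partition $X$ by Lemma 1 at level $j$. This defines its cells, its rigid vertices and the weights $a_X$.
2. Partition each cell $C$ by Lemma 2 at level $j+1$. The resulting linked sets are the children of $X$, and they have level $j+1$.

A cell at level $j$ can exist only if $12\cdot4^j\le k$, so all regions have level at most $J$. Regions at the same level of a tree are disjoint. A cell $C$ at level $j$ has $f_{j+1}(C)\le4$, and hence

$$f_j(X)\le4\qquad\text{for every non-root region }X\text{ at level }j. \tag{8}$$

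For a cell $C$ at level $j(C)$, let $\mathcal S_C$ be the space of vectors that vanish outside $C$ and are constant on each child region inside $C$. Using the cells of all the trees, define

$$\Psi_0(w)=\min\Big\{\sum_CN_{j(C)}(u_C):\ u_C\in\mathcal S_C,\ \sum_Cu_C=w\Big\},\qquad \Phi_0=\|\cdot\|_2+\Psi_0.$$

At one level of one tree, a vertex lies in at most one cell and an edge meets at most two. So $\Phi_0$ has the size stated in Theorem 2.

### 2.4 Optimization

With the $u_l$ as variables, the epigraph of $\Phi$ is described by one second-order cone constraint and polynomially many linear constraints. Regularized risk minimization with $\Phi$ and a convex loss is therefore a convex program of polynomial size. Replacing $\sqrt k$ by $\lceil\sqrt k\rceil$ makes the coefficients rational and changes $\Phi$ by at most a factor 2.

The dual is also explicit. Let $B_l^*$ be the dual unit ball of $N_{j_l}$, which is a linear image of a cube. By the duality for infimal convolutions used in Belilovsky et al (2015, Lemma 1), $\Phi^*(x)\le t$ holds exactly when $x$ is within Euclidean distance $t$ of

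$$\bigcap_l\,(tB_l^*+\mathcal S_l^\perp).$$

This is decided by a convex quadratic program of polynomial size.

**Corollary 2** *With preprocessing, the norm $\|\cdot\|_{k,s}$ and its dual can be approximated within an absolute constant in polynomial time, on every graph.*

The preprocessing cannot be done in polynomial time unless P = NP. By (3) and Proposition 1, the subspaces $\mathcal S_l$ have the same span as the admissible indicators. They therefore reveal which vertices lie in an admissible set. All vertices do so exactly when $V$ can be partitioned into admissible sets, and that problem is NP-complete (see Lokshtanov and Marx, 2013, Section 1 and Lemma 1).

## 3 Analysis of the Approximation

We compare $\Psi_0$ with $A$. We first show that $\Psi_0$ is never much smaller than $A$. We then decompose admissible sets along the trees, and show that polynomially many extra lines give the reverse inequality.

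### 3.1 Vectors Supported on a Cell

**Lemma 3** *For every $w$, $A(w)\le2\Psi_0(w)$.*

*Proof.* Let $C$ be a cell at level $j$, and let $U$ be a nonempty union of child regions inside $C$. List the regions of $U$ in the order given by Lemma 2. Give each such region $X$ the charge $e(X,V\setminus U)$, which is at most 4 by (8). The charges sum to $b=e(U,V\setminus U)$.

Divide the list into consecutive groups, closing a group as soon as its charge exceeds 4. Each group has charge at most 8, and there are at most $b/4$ breaks between groups. By Lemma 2, the edges of $C$ crossing any one break weigh at most 2.

Let $F$ be the union of the regions in a group. An edge from $F$ to another group crosses one of the at most two breaks next to $F$. So $e(F,V\setminus F)\le12$, which means $|\partial F|\le s$. Also $|F|\le|C|\le k$, so $F$ is admissible. Every edge between groups crosses a break, so

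$$\sum_Ff_j(F)\le f_j(U)+2\cdot2\cdot b/4\le2f_j(U).$$

By (5), $A(1_U)\le2N_j(1_U)$.

For $u\in\mathcal S_C$ we have the layer decomposition and the coarea formula

$$u=\int_0^\infty(1_{\{u>t\}}-1_{\{u<-t\}})\,dt,\qquad f_j(u)=\int_0^\infty\big(f_j(\{u>t\})+f_j(\{u<-t\})\big)\,dt.$$

Each nonempty set appearing here is a union $U$ as above. Hence $A(u)\le2N_j(u)$, and the lemma follows by the triangle inequality. □

### 3.2 Decomposition of an Admissible Set

Let $E$ be admissible of level $i$. To each region $X$ of $\mathcal T_i$ we attach a vector $y_X$, its support $Y_X$, and a number $\tau_X$.

- At the root, $y_X=1_E$ and $\tau_X=f_i(E)$.
- At any other region, $\tau_X=e(E\cap X,X\setminus E)$. We choose $y_X$ to be $1_{E\cap X}$ or $-1_{X\setminus E}$, so that $o_X(Y_X)\le3\tau_X$. This is possible because $X$ is linked. We call the choice the *sign* of $y_X$.

In all cases $y_X-1_E$ is constant on $X$. For $X$ at level $j$ we have

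$$f_j(Y_X)\le\min\{4\tau_X,\,48\},\qquad\sum_{X'\text{ child of }X}\tau_{X'}\le\tau_X. \tag{9}$$

The bound 48 follows from (6) at the root and from $\tau_X\le12$ elsewhere. The numbers $\tau_X$ at any one level sum to at most $f_i(E)\le36$.

For $z$ supported on $X$, put $\|z\|_X=\sum_{v\in X}a_X(v)|z_v|$, with $\infty\cdot0=0$. Call $X$ *heavy* for $E$ if $\tau_X>1/4$. If $X$ is not heavy, then $Y_X$ is small, and (7) gives

$$\|y_X\|_X\le8\tau_X. \tag{10}$$

**Lemma 4** *Let $E$ and $E'$ be admissible of level $i$, and use primes for the quantities attached to $E'$. Writing $j(X)$ for the level of $X$,*

$$\Psi_0(1_E-1_{E'})\le\sum_{X\in\mathcal T_i}\omega_{j(X)}\big(\|y_X-y'_X\|_X+5\tau_X+5\tau'_X\big).$$

*The same holds for $E'=\emptyset$, with $y'_X=0$ and $\tau'_X=0$.*

*Proof.* Put $z_X=y_X-y'_X$. We may assume that the right side is finite, so $z_X$ vanishes on the rigid vertices of $X$. For each cell $C$ of $X$ define

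$$u_C=z_X1_C-\sum_{X'\subseteq C}z_{X'},$$

where the product is pointwise and the sum is over children of $X$.

On a child $X'$, both $z_X$ and $z_{X'}$ differ from $1_E-1_{E'}$ by a constant. Hence $u_C\in\mathcal S_C$. Moreover $z_X=\sum_Cu_C+\sum_{X'}z_{X'}$. Summing over the tree expresses $1_E-1_{E'}$ as the sum of all the $u_C$.

Let $X$ have level $j$. In $\sum_Cf_j(z_X1_C)$, the edges leaving the cells, ground edges included, contribute exactly $\|z_X\|_X$. The edges inside the cells contribute at most $\tau_X+\tau'_X$. By (9) and $f_j\le f_{j+1}$, we also have $\sum_{X'}f_j(z_{X'})\le4(\tau_X+\tau'_X)$. Thus

$$\sum_{C\text{ cell of }X}f_j(u_C)\le\|z_X\|_X+5(\tau_X+\tau'_X).$$

Multiplying by $\omega_j$ and summing over $X$ gives the claim. □

### 3.3 Classification of Sets on Heavy Regions

On a heavy region, $\|y_X\|_X$ can be large or infinite. We show that $y_X$ nevertheless has few possibilities, up to bounded error in $\|\cdot\|_X$. We use the following known result.

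**Cut counting theorem** (Fung and Harvey, 2010, Theorem 1.6; Hariharan and Panigrahi, 2010) *Let $B$ be a set of edges in an $n$-vertex graph with positive rational weights. Suppose that every cut containing an edge of $B$ has weight at least 1. Then, for $\alpha\ge1$, the cuts of weight at most $\alpha$ have at most $n^{2\alpha}$ distinct intersections with $B$.*

The original statement is for multigraphs, and this form follows by scaling the weights.

**Lemma 5** *For every $L\ge1$ there is a finite $\Lambda(L)$ with the following property. For any region $X$ at level $j$, the sets $Y\subseteq X$ with $f_j(Y)\le L$ can be divided into at most $(d+1)^{10L+2}$ classes, such that $a_X(Y\triangle Y')\le\Lambda(L)$ whenever $Y$ and $Y'$ are in the same class.*

*Proof.* Write $f=f_j$ and $a=a_X$. Let $h(t)=2t+2t^2$ and $\Lambda_0=h(10L)$. Call $Q\subseteq X$ a *core* if $a(Q)>2$ and every partition $Q=S\sqcup T$ with $\eta=e(S,T)\le L$ has a side, say $S$, with

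$$o_Q(S)\le5\eta,\qquad a(S)\le\Lambda_0. \tag{11}$$

*Step 1: every $Z\subseteq X$ with $f(Z)\le10L$ and $a(Z)>\Lambda_0$ contains a core.* Let $Q$ be an inclusion-minimal subset of $Z$ with $f(Q)\le10L$ and $a(Q)>h(f(Q))$. Such a set exists because $Z$ qualifies. By (7), $Q$ is not small. So $t:=f(Q)>1$ and $a(Q)>2$.

Consider $Q=S\sqcup T$ with $\eta\le L$. An empty side satisfies (11), so assume both are nonempty. Put $p=o_Q(S)$ and $q=o_Q(T)$, and assume $p\le q$. Then $p+q=t$.

If $p\le5\eta$, then $f(S)\le6L$. Minimality gives $a(S)\le h(f(S))\le\Lambda_0$, so (11) holds.

Suppose instead that $p>5\eta$. Then $\eta\le t/10$, and both $f(S)=p+\eta$ and $f(T)=q+\eta$ are at most $t$. A direct calculation gives

$$h(t)-h(p+\eta)-h(q+\eta)=4\big(pq-\eta(1+t+\eta)\big)\ge4\big(\tfrac52\eta t-\tfrac{21}{10}\eta t\big)\ge0.$$

By minimality, $a(Q)=a(S)+a(T)\le h(p+\eta)+h(q+\eta)\le h(t)$, a contradiction. So $Q$ is a core.

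*Step 2: rounding.* Fix a maximal family of disjoint cores, and let $f(Y)\le L$. The set $Y$ splits each core $Q$ of the family along a cut of some weight $\eta_Q$, and $\sum_Q\eta_Q\le L$. Choose a side $S_Q$ satisfying (11), and put

$$\hat Y=Y\triangle\bigcup_QS_Q.$$

Then $\hat Y$ contains all or none of each core of the family, and

$$f(\hat Y)\le f(Y)+\sum_Q\big(o_Q(S_Q)-\eta_Q\big)\le5L.$$

We have $a(S_Q)\le\Lambda_0f(S_Q)$, by (7) if $S_Q$ is small and by (11) otherwise. Since $f(S_Q)\le6\eta_Q$, it follows that $a(Y\triangle\hat Y)\le6L\Lambda_0$.

Classify $Y$ by the cores of the family that lie in $\hat Y$. If $Y$ and $Y'$ are in the same class, then $Z=\hat Y\triangle\hat Y'$ is disjoint from all these cores, and $f(Z)\le10L$. Step 1 and maximality give $a(Z)\le\Lambda_0$. We may therefore take $\Lambda(L)=(12L+1)\Lambda_0$.

*Step 3: counting.* Merge $V\setminus X$ into the ground and contract each core of the family to a vertex. A subset of $X$ containing a core has $a$-weight above 2, so it is not small by (7). Thus every cut separating a core from the ground has weight above 1.

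Join each core to the ground by a new edge of weight $1/d$, and let $B$ be the set of new edges. The cut around $\hat Y$ now has weight at most $5L+1$. Its intersection with $B$ determines the class of $Y$. The cut counting theorem gives the stated number of classes. □

Applying Lemma 5 to every heavy region would give $d^{O(\log k)}$ classes. To obtain a polynomial bound, we show that it is needed at only a constant number of regions.

**Proposition 2** *There is an absolute constant $\Lambda$ such that, for each $i$, the admissible sets $E$ of level $i$ with $f_i(E)>1/4$ can be divided into $d^{O(1)}$ classes with the following property. Two sets in the same class have the same heavy regions, and $\|y_X-y'_X\|_X\le\Lambda$ for each heavy region $X$.*

*Proof.* By (9), the heavy regions form a subtree containing the root. There are at most 144 of them at each level. For heavy $X$ put

$$\delta_X=\tau_X-\sum_{X'\text{ heavy child of }X}\tau_{X'}\ \ge0.$$

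These numbers sum to $f_i(E)\le36$. So fewer than 144 heavy regions have $\delta_X>1/4$, and these include all leaves of the subtree. Consequently fewer than 144 regions have two or more heavy children.

Call a heavy region *special* if it is the root, has $\delta_X>1/4$, or has at least two heavy children. There are at most 288 special regions.

We classify $E$ by a record with three parts.

*The subtree.* Record the leaves of the heavy subtree and the special regions. The tree $\mathcal T_i$ has at most $d(J+1)$ regions, so there are $d^{O(1)}$ possibilities. This determines all heavy regions.

*Special regions.* For each special $X$, record the sign of $y_X$ and the class of $Y_X$ from Lemma 5 with $L=48$, which applies by (9). There are $d^{O(1)}$ possibilities in total. Equal records give $\|y_X-y'_X\|_X\le\Lambda(48)$.

*Other heavy regions.* Let $X$ be such a region, at level $j$. It has exactly one heavy child. Let $C$ be the cell containing that child, and put $U=X\setminus C$. By (8), $f_j(U)\le f_j(X)+f_j(C)\le5$. The edges of $\partial E$ inside $U$ weigh at most $\delta_X\le1/4$.

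Fix a partition of $U$, depending only on $X$ and $C$, as follows. Start with the single part $U$. While some part can be split into two sets that are not small by a cut of weight at most $1/4$, split it. After $p\ge1$ splits, none of the $p+1$ parts is small, and their values of $f_j$ sum to at most $5+p/2$. Hence $p+1<5+p/2$, and the process ends with at most 8 parts.

For each final part $P$, the set $Y_X$ splits $P$ by a cut of weight at most $1/4$. So one of $P\cap Y_X$ and $P\setminus Y_X$ is small. Record one such side for each $P$, together with the sign of $y_X$. This takes at most 9 bits.

If two records agree, then $Y_X\triangle Y'_X$ is covered by $C$ and at most 16 small subsets of $X$. By (7), $\|y_X-y'_X\|_X\le34$.

The third part of the record has at most $2^{9\cdot144(J+1)}=d^{O(1)}$ possibilities. We take $\Lambda=\max\{\Lambda(48),34\}$. □

### 3.4 Proof of Theorem 2

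For each $i$ and each class of Proposition 2, choose a representative $E'$. Add the line $\mathbb R1_{E'}$, with the penalty $N_i$, to the subspaces defining $\Psi_0$. Let $\Psi\le\Psi_0$ be the resulting infimal convolution, and put $\Phi=\|\cdot\|_2+\Psi$. It has the form (2) with $d^{O(1)}$ subspaces.

*Lower bounds.* Lemma 3, together with (5) for the new lines, gives $A\le2\Psi$. By Proposition 1,

$$\|w\|_{k,s}\le\|w\|_2+4\sqrt2\,\Psi(w)\le6\Phi(w)\le6\Phi_0(w).$$

*Upper bound in (3).* Let $E$ be admissible of level $i$, and note that $\sum_{j\ge i}\omega_j=2\omega_i$.

If $f_i(E)\le1/4$, no region is heavy. Lemma 4 with $E'=\emptyset$, together with (10) and (6), gives

$$\Psi(1_E)\le\Psi_0(1_E)\le2\omega_i\cdot13f_i(E)\le104\,\gamma(E). \tag{12}$$

If $f_i(E)>1/4$, let $E'$ represent the class of $E$. In Lemma 4, use Proposition 2 on the heavy regions and (10), for both sets, on the others. Each level has at most 144 heavy regions, and on each level $\sum_X(\tau_X+\tau'_X)\le72$. Therefore

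$$\Psi(1_E)\le N_i(1_{E'})+\Psi_0(1_E-1_{E'})\le36\,\omega_i+2\omega_i(144\Lambda+13\cdot72).$$

In this case $\omega_i<4N_i(1_E)\le16\gamma(E)$.

In both cases $\Psi(1_E)\le K_1\gamma(E)$ for an absolute constant $K_1$. Hence $\Psi\le K_1A$, and Proposition 1 gives $\Phi(w)\le(1+\sqrt3K_1)\|w\|_{k,s}$.

*Upper bound in (4).* Let $\|v\|_0\le k/192$ and $\|Dv\|_0\le s/192$. Each set $E_t$ in (1) has $c(E_t)\le1/96$. By (6), the bound (12) applies to it. The first inequality of (1) now gives

$$\Psi_0(v)\le104\sqrt{3/192}\,\|v\|_2=13\|v\|_2.$$

Thus $\Phi_0(v)\le14\|v\|_2$, and the triangle inequality finishes the proof. □

## 4 Conclusions

We have shown that on every graph the $(k,s)$ support total variation norm has a constant-factor approximation by a convex program of polynomial size, with both budgets kept exact. All of its hardness beyond a constant factor therefore lies in a single computation on the graph. Unless NP ⊆ P/poly, a factor of at least $\sqrt2$ remains for the dual norm even after that computation.

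Theorem 2 is an existence result. The constant $K$ obtained here is very large, and the subspaces cannot be found efficiently on general graphs unless P = NP. We have not determined the best factor attainable with preprocessing. We also do not know whether nearly linear size is possible with exact budgets.

## A Proof of Theorem 1

*Proof.* We reduce from satisfiability. The construction combines a consistency graph (Feige et al, 1996) with the known link between dense subgraphs and cuts of bounded size and capacity (Hayrapetyan et al, 2005). An error-correcting code moves the instance from the graph into $x$. Fix $\varepsilon\in(0,1)$ and let $\ell$ be large.

*The consistency graph.* Let $q$ be a power of two with $\ell/\varepsilon\le q<2\ell/\varepsilon$. Read a formula $\varphi\in\{0,1\}^\ell$ as the coefficients of a polynomial $p_\varphi$ over $\mathbb F_q$. The polynomials of two distinct formulas agree at fewer than $\varepsilon q$ points.

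Take a Boolean circuit of fan-in at most two, with $n_0=\mathrm{poly}(\ell)$ gates, whose inputs are a formula $\varphi$ and an assignment. It computes the $q$ values $p_\varphi(t)$ on disjoint sets of wires, and it accepts exactly when the assignment satisfies $\varphi$. Let $r$ be the least power of two with $n:=rq\ge n_0/\varepsilon$.

Define a graph $H$ with $\kappa=n+n_0$ groups of vertices.

- Each gate has one group. Its vertices are the correct assignments to the wires of that gate, with output 1 required at the accepting gate.
- Each $t\in\mathbb F_q$ has $r$ groups, called *symbol groups*. The vertices of each are the $q$ assignments to the wires carrying $p_\varphi(t)$.

Vertices in different groups are adjacent if they agree on their common wires. The $\kappa$-cliques of $H$ correspond to the accepting computations. Let $m_H$ be the number of edges of $H$.

*The graph $G_\ell$.* Let $M$ be a power of two with $2m_H<M\le4m_H$, and put $W=nM$. Take a hypercube graph $B_0$ with $W$ vertices and, for each vertex $h$ of $H$, a hypercube graph $B_h$ with $M$ vertices. We call these *blocks*.

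Join $B_h$ to $B_{h'}$ by one edge whenever $hh'$ is an edge of $H$. Join $B_h$ to $B_0$ by $\deg_H(h)$ edges. The blocks are large enough for all these joining edges to be chosen vertex-disjoint. Set

$$k=W+\kappa M,\qquad s=2m_H-\kappa(\kappa-1).$$

Nothing so far depends on the input formula.

Some formula of length $\ell$ is satisfiable, so $H$ has a $\kappa$-clique, and $s$ is twice the number of edges not in that clique. Symbol groups for distinct $t$ are completely joined, so $s\ge2(q^2-1)$. This exceeds the maximum degree of $G_\ell$, which is $O(\log\ell)$. Also $s<M\le\varepsilon W$.

If a set $R$ of vertices of $H$ spans $e_H(R)$ edges, then $B_0\cup\bigcup_{h\in R}B_h$ has

$$2m_H-2e_H(R) \tag{13}$$

boundary edges.

Given $\varphi$, call $B_h$ a *target* if $h$ is the value $p_\varphi(t)$ in a symbol group for $t$. Let $x$ be the indicator of the union of $B_0$ and the $n$ targets.

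*Satisfiable formulas.* Let $R$ be the clique of an accepting computation on $\varphi$. The set in (13) has $k$ vertices and $s$ boundary edges, and it contains the support of $x$. Its normalized indicator shows that

$$(\|x\|_{k,s}^*)^2\ge\frac{4W^2}k\ge\frac{2W}{1+\varepsilon}.$$

*Unsatisfiable formulas.* Let $v$ be feasible in the definition of the dual norm, and let $P$ be its support. Then $|P|\le k$, $|\partial P|\le s$ and $\langle x,v\rangle^2\le|P\cap\operatorname{supp}x|$. Let $\hat P$ be the union of the blocks that have more than half their vertices in $P$.

In a hypercube, a set containing at most half the vertices has at least as many boundary edges as elements. So $|P\triangle\hat P|$ is at most the number of edges of $\partial P$ inside blocks, and in particular at most $s$. Each vertex meets at most one joining edge, so $|\partial\hat P|\le|\partial P|\le s$.

If $B_0\not\subseteq\hat P$, then $|\hat P\cap\operatorname{supp}x|\le W$.

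Otherwise $\hat P=B_0\cup\bigcup_{h\in R}B_h$ for some $R$. From $|\hat P|\le k+s<k+M$ we get $|R|\le\kappa$. From (13) we get $2e_H(R)\ge\kappa(\kappa-1)$. Hence $R$ is a $\kappa$-clique, and it describes an accepting computation on some $\varphi'\ne\varphi$. So $\hat P$ contains at most $\varepsilon n$ targets, and $|\hat P\cap\operatorname{supp}x|\le(1+\varepsilon)W$.

In both cases $\langle x,v\rangle^2\le(1+\varepsilon)W+s\le(1+2\varepsilon)W$.

The dual norms for satisfiable and unsatisfiable formulas therefore differ by a factor of at least

$$\sqrt{\frac{2}{(1+\varepsilon)(1+2\varepsilon)}},$$

which exceeds $\rho$ for small $\varepsilon$. □

## References

Argyriou A, Foygel R, Srebro N (2012) Sparse prediction with the k-support norm. In: NIPS, pp 1466–1474

Bansal N, Feige U, Krauthgamer R, Makarychev K, Nagarajan V, Naor J, Schwartz R (2014) Min-max graph partitioning and small set expansion. SIAM Journal on Computing 43(2):872–904

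Belilovsky E, Argyriou A, Varoquaux G, Blaschko M (2015) Convex relaxations of penalties for sparse correlated variables with bounded total variation. Machine Learning, doi:10.1007/s10994-015-5511-2

Bruck J, Naor M (1990) The hardness of decoding linear codes with preprocessing. IEEE Transactions on Information Theory 36(2):381–385

Fan Z, Guan L (2018) Approximate ℓ0-penalized estimation of piecewise-constant signals on graphs. Annals of Statistics 46(6B):3217–3245

Feige U, Jozeph S (2012) Universal factor graphs. In: ICALP; arXiv:1204.6484

Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. Journal of the ACM 43(2):268–292

Fung WS, Harvey NJA (2010) Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265

Hariharan R, Panigrahi D (2010) A general framework for graph sparsification. arXiv:1004.4080; joint version with Fung and Harvey in STOC 2011

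Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. In: ESA, pp 191–202

Lokshtanov D, Marx D (2013) Clustering with local restrictions. Information and Computation 222:278–292

Obozinski G, Bach F (2012) Convex relaxation for combinatorial penalties. arXiv:1205.1240

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. In: Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique

Räcke H (2002) Minimizing congestion in general networks. In: FOCS, pp 43–52

Räcke H (2008) Optimal hierarchical decompositions for congestion minimization in networks. In: STOC, pp 255–264

Tibshirani R, Saunders M, Rosset S, Zhu J, Knight K (2005) Sparsity and smoothness via the fused lasso. Journal of the Royal Statistical Society: Series B 67(1):91–108
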